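# A Sharp SNR Threshold for Dictionary-Independent Convergence of Fast Variational Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast variational sparse Bayesian learning (SBL) prunes a basis function whose estimated signal-to-noise ratio (SNR) does not exceed a threshold $\kappa$. Raising $\kappa$ above 0 dB has been observed to speed up convergence. This work determines when fast convergence can be guaranteed, assuming that the noise precision is fixed and that pruned functions are not readmitted. For design matrices of rank at most $r\ge2$, the critical threshold is $\kappa_r=r+\sqrt{r(r-1)}$. Above it, a relative stopping tolerance $\epsilon$ is met after a number of sweeps that is logarithmic in $1/\epsilon$ and in the total SNR. The constant depends only on $\kappa$, $r$ and the number of basis functions, and the bound holds for every initialization and update order. At or below $\kappa_r$, problems of bounded total SNR require $\Omega(\epsilon^{-1/2})$ sweeps in every update order. The worst-case convergence factor of cyclic updates above $\kappa_r$ is found exactly. It is also shown that $\kappa_r$ is the smallest threshold at which every fixed point locally maximizes the marginal likelihood over the retained parameters.**

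***Index Terms*—Convergence rate, lower bounds, pruning threshold, sparse Bayesian learning, variational Bayesian inference.**

## I. Introduction

Many sparse estimation problems are based on the linear model

$$\boldsymbol t=\boldsymbol\Phi\boldsymbol w+\boldsymbol\xi. \tag{1}$$

Here $\boldsymbol t\in\mathbb R^N$ is observed, the design matrix (or dictionary) $\boldsymbol\Phi$ has nonzero columns $\boldsymbol\phi_1,\dots,\boldsymbol\phi_L$, and $\boldsymbol\xi$ is white Gaussian noise of precision $\tau$. Sparse Bayesian learning (SBL) [1], [2] gives each weight $w_l$ a zero-mean Gaussian prior of precision $\alpha_l$ and estimates these sparsity parameters from the data.

The original iterations, including the variational one [3], are slow. Fast marginal likelihood maximization (FMLM) [4], [5] instead optimizes one $\alpha_l$ at a time in closed form. Shutin, Buchgraber, Kulkarni and Poor [6] obtained the same update as the limit of repeated variational updates. They observed that it retains a component exactly when the component's SNR exceeds 1, and proposed to replace 1 by an adjustable threshold $\kappa$. In their experiments this gave sparser models and faster convergence. On real data, for instance, a 10 dB threshold reduced the number of iterations from 13 to 6.

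The analysis of a single update has since been extended to block-sparse models [7] and to non-Gaussian models [8]. Ament and Gomes [9] related coordinate-wise SBL to stepwise regression in the noiseless limit. For damped parallel updates without an adjusted threshold, Ollila *et al.* [10] proved an $O(n^{-1/2})$ best-iterate stationarity rate after $n$ iterations, with constants that depend on the dictionary and the initialization. We know of no earlier upper or lower bound that relates the threshold of [6] to the number of sweeps through the basis functions.

In this paper we prove both kinds of bound. We study Algorithm 1 of [6] with the adjusted threshold. This algorithm never readmits a pruned function, and we keep $\tau$ fixed, as in the simulations of [6]. For dictionaries of rank at most $r\ge2$, its worst-case behavior changes at

$$\kappa_r=r+\sqrt{r(r-1)}. \tag{2}$$

For $\kappa>\kappa_r$, the pruning test alone enforces fast convergence, however ill-conditioned the dictionary is (Theorem 1). For every $\kappa<\kappa_r$, there is a dictionary of coherence below $1/(r-1)$ on which the error after $n$ sweeps is at least of order $1/n$. The resulting lower bound on the number of sweeps extends to $\kappa=\kappa_r$ (Theorem 2). Thus neither a constant threshold nor one that grows logarithmically with the model size gives a uniform linear rate. Theorem 3 gives the exact worst-case rate of cyclic updates above $\kappa_r$. Corollary 1 shows that the same threshold governs local optimality.

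Two ideas are taken from elsewhere. The comparison argument in Lemma 2 follows Yates's analysis of power control [11], and the trace inequality that it uses also underlies the user capacity of CDMA systems [12]. The last step of Lemma 4 is the standard maximum-norm argument for Gauss–Seidel iterations [13].

We use the following notation. Inequalities between vectors are elementwise, and $\preceq$ is the semidefinite order. The vector $\boldsymbol e_l$ is the $l$th unit vector, and $\boldsymbol 1$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A superscript $+$ marks a value after an update. Logarithms are natural.

## II. Fast Variational SBL With an Adjusted Threshold

Multiplying $\boldsymbol\Phi$ and $\boldsymbol t$ by $\sqrt\tau$, we may assume that $\tau=1$. We call $E=\max\{2,\|\boldsymbol t\|^2\}$ the total SNR. Let $K\le L$ be the number of basis functions currently in the model. All matrices below are restricted to these functions. Put $\boldsymbol G=\boldsymbol\Phi^T\boldsymbol\Phi$, $\boldsymbol A=\mathrm{diag}(\boldsymbol\alpha)$, $\gamma_l=1/\alpha_l$ and $\theta_l=\log\gamma_l$. The posterior covariance and mean of the weights are

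$$\boldsymbol S=(\boldsymbol G+\boldsymbol A)^{-1},\qquad \hat{\boldsymbol w}=\boldsymbol S\boldsymbol\Phi^T\boldsymbol t. \tag{3}$$

Let $\varsigma_l$ and $\omega_l$ be the values of $S_{ll}$ and $\hat w_l$ when $\alpha_l$ is replaced by 0. The component SNR is $\rho_l=\omega_l^2/\varsigma_l$. For a threshold $\kappa\ge1$, the update of [6] is

$$\gamma_l^+=\omega_l^2-\varsigma_l\quad\text{if }\rho_l>\kappa,\qquad\text{prune }\boldsymbol\phi_l\text{ otherwise}. \tag{4}$$

A *sweep* applies (4) once to every function in the model. Unless stated otherwise, the order is arbitrary and may change between sweeps. An update or sweep is *retaining* if it prunes nothing.

The *step* of a retaining sweep is the maximum norm of the change in $\boldsymbol\theta$. For $0<\epsilon<1$, let $T(\epsilon)$ be the number of sweeps of an infinite run that either prune or have step greater than $\epsilon$. We stop at the first retaining sweep with step at most $\epsilon$. This is a scale-invariant version of the stopping rule in [6], and it is met within $T(\epsilon)+1$ sweeps.

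For $\kappa>1$, define

$$b(\kappa)=\frac{2\kappa-1}{(\kappa-1)^2},\qquad \Delta=1-(r-1)b(\kappa)=\frac{\kappa^2-2r\kappa+r}{(\kappa-1)^2}. \tag{5}$$

Then $\Delta$ has the sign of $\kappa-\kappa_r$. In the rest of this section we assume that $\operatorname{rank}\boldsymbol\Phi\le r$, $2\le r\le L$ and $\kappa>\kappa_r$. Since $(\kappa_r-1)/r\ge\frac12+\frac1{\sqrt2}$, we have $\kappa-1>6r/5$. In particular, $\kappa>3$.

### A. Effect of a Single Update

The matrix inversion lemma gives $S_{ll}=\varsigma_l/(1+\alpha_l\varsigma_l)$ and $\hat w_l=\omega_l/(1+\alpha_l\varsigma_l)$. The variational form of the Schur complement gives

$$s_l(\boldsymbol\alpha):=\frac1{\varsigma_l}=\min_{\boldsymbol z:\,z_l=1}\Big(\|\boldsymbol\Phi\boldsymbol z\|^2+\sum_{k\ne l}\alpha_kz_k^2\Big). \tag{6}$$

Since $\boldsymbol S\boldsymbol G\boldsymbol S\preceq\boldsymbol S$, the Cauchy–Schwarz inequality yields $\hat w_l^2\le ES_{ll}$. Setting $\alpha_l=0$ shows that $\rho_l\le E$.

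We work with the normalized quantities $\boldsymbol M=\boldsymbol A^{1/2}\boldsymbol S\boldsymbol A^{1/2}$, $m_l=M_{ll}$ and $\boldsymbol v=\boldsymbol A^{1/2}\hat{\boldsymbol w}$. Let $\boldsymbol\Sigma=\boldsymbol\Phi\boldsymbol A^{-1}\boldsymbol\Phi^T$ and $\boldsymbol C=\boldsymbol I+\boldsymbol\Sigma$. By the Woodbury identity,

$$\boldsymbol I-\boldsymbol M=\boldsymbol A^{-1/2}\boldsymbol\Phi^T\boldsymbol C^{-1}\boldsymbol\Phi\boldsymbol A^{-1/2},\qquad \boldsymbol v=\boldsymbol A^{-1/2}\boldsymbol\Phi^T\boldsymbol C^{-1}\boldsymbol t. \tag{7}$$

Thus $\boldsymbol 0\prec\boldsymbol M\preceq\boldsymbol I$, and $\boldsymbol I-\boldsymbol M$ has rank at most $r$. Consequently,

$$\sum_l(1-m_l)<r. \tag{8}$$

In particular, $K\le r$ whenever all $m_l\le1/(r+1)$.

We have $m_l=\varsigma_l/(\gamma_l+\varsigma_l)$ and $v_l^2=\gamma_l\omega_l^2/(\gamma_l+\varsigma_l)^2$, so

$$x_l:=\frac{\omega_l^2}{\gamma_l+\varsigma_l}=\frac{v_l^2}{1-m_l}=\rho_lm_l. \tag{9}$$

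Immediately after a retaining update of component $l$ we have $x_l=1$, and hence

$$v_l^2+m_l=1,\qquad 1/E\le m_l<1/\kappa. \tag{10}$$

Finally, put $D=\log\det\boldsymbol C$ and $Q=\boldsymbol t^T\boldsymbol C^{-1}\boldsymbol t\in[0,E]$. Up to a constant, $f=D+Q$ is $-2$ times the log marginal likelihood.

*Lemma 1:* Retaining updates do not increase $f$. For $0<\delta\le1$, a retaining sweep with step greater than $\delta$ decreases $f$ by at least $\delta^2/108$. At the end of any retaining sweep,

$$\|\boldsymbol v\|^2\le K^2\,(2K+Q_{\rm start}-Q_{\rm end}). \tag{11}$$

*Proof:* Consider a retaining update of $l$, with $x_l$, $\boldsymbol M$ and $\boldsymbol v$ evaluated just before it. By (9), $\gamma_l^+/\gamma_l-1=(x_l-1)/(1-m_l)$. The rank-one update formulas for $\boldsymbol C$, together with (7), give

$$D^+=D+\log x_l,\quad Q^+=Q-(x_l-1),\quad v_j^+=v_j+\frac{(x_l-1)M_{jl}v_l}{x_l(1-m_l)}\quad(j\ne l). \tag{12}$$

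So $f$ decreases by $x_l-1-\log x_l\ge0$. If $|x_l-1|\le\delta/6$, then $m_l<x_l/\kappa<2/3$. Hence $|\gamma_l^+/\gamma_l-1|\le\delta/2$, and $\theta_l$ changes by at most $\delta$. Otherwise $x_l-1-\log x_l\ge(\delta/6)^2/3$. This proves the first two claims.

By (9) and (12),

$$(v_j^+-v_j)^2=\frac{(x_l-1)^2M_{jl}^2}{x_l(1-m_l)}.$$

Both $\boldsymbol M$ and $\boldsymbol I-\boldsymbol M$ are positive semidefinite, so $M_{jl}^2\le\min\{m_l,1-m_l\}$. If $x_l\ge1$, the right side is therefore at most $x_l$. If $x_l<1$, then $m_l<x_l/\kappa$ shows that it is at most $1/(\kappa-1)<1$.

By (10), $|v_j|\le1$ just after component $j$ is updated. At the end of the sweep we thus have $|v_j|\le\sum_l\sqrt{1+x_l}$, where each $x_l$ is taken just before its own update. Hence $v_j^2\le K\sum_l(1+x_l)$. By (12), $\sum_l(x_l-1)=Q_{\rm start}-Q_{\rm end}$, which gives (11). ■

### B. Analysis of Sweeps With Large Steps

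Consider a sequence of consecutive retaining sweeps, numbered $1,2,\dots$. A superscript $(n)$ denotes the value after sweep $n$, and $(0)$ denotes the starting value. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Sigma$, of which at most $r$ are nonzero. Put $\bar\sigma=1/(2r+2)$. The next lemma shows that repeatedly passing the pruning test forces small nonzero eigenvalues to grow.

*Lemma 2:* Let $1\le j\le n$ and $0<\eta\le1$. Then

i) $\boldsymbol\Sigma^{(j)}\preceq E\,\boldsymbol\Sigma^{(n)}$;

ii) if $\sigma_i^{(j)}\ge\eta$ and $(5/6)^{n-j}\le\eta$, then $\sigma_i^{(n)}\ge\bar\sigma$.

*Proof:* Take any positive reference vector $\boldsymbol\alpha'$, and mark the quantities computed from it with a prime. Put $\beta_l=1/S'_{ll}=\alpha'_l+s'_l$, so that $s'_l/\beta_l=1-m'_l$. The vector $\boldsymbol z=\boldsymbol S'\boldsymbol e_l/S'_{ll}$ attains the minimum in (6) for $\boldsymbol\alpha'$. It satisfies $z_k^2\le S'_{kk}/S'_{ll}=\beta_l/\beta_k$. Inserting it in (6) for $\boldsymbol\beta$ and using (8), we obtain

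$$s_l(\boldsymbol\beta)\le s'_l+\sum_{k\ne l}s'_kz_k^2\le\beta_l\sum_k(1-m'_k)\le r\beta_l. \tag{13}$$

Suppose that $\boldsymbol\alpha\le\mu\boldsymbol\beta$ with $\mu\ge1$. By (6), $s_l(\boldsymbol\alpha)\le\mu s_l(\boldsymbol\beta)$. A retaining update therefore gives

$$\alpha_l^+=\frac{s_l(\boldsymbol\alpha)}{\rho_l-1}\le\frac{\mu r\beta_l}{\kappa-1}\le\frac56\,\mu\beta_l. \tag{14}$$

So the bound $\boldsymbol\alpha\le\mu\boldsymbol\beta$ persists, and a full sweep improves it by the factor $5/6$.

For i), fix $l$, and let $\boldsymbol\alpha'$ be the state just after the update of $l$ in sweep $j$. Since $\boldsymbol\alpha'\le\boldsymbol\beta$, we have $\boldsymbol\alpha^{(n)}\le\boldsymbol\beta$. By (10), $\beta_l=\alpha'_l/m'_l\le E\alpha_l^{(j)}$. Thus $\gamma_l^{(j)}\le E\gamma_l^{(n)}$ for every $l$.

For ii), take $\boldsymbol\alpha'=\eta\boldsymbol\alpha^{(j)}$. Then $\boldsymbol\alpha^{(j)}\le\boldsymbol\beta/\eta$, so (14) gives $\boldsymbol\alpha^{(n)}\le\boldsymbol\beta$. The positive semidefinite matrix $(\boldsymbol S')^{1/2}\mathrm{diag}(\boldsymbol s')(\boldsymbol S')^{1/2}$ has trace below $r$ by (8). Hence $\mathrm{diag}(\boldsymbol s')\preceq r(\boldsymbol S')^{-1}$. Also $\boldsymbol A'\preceq(\boldsymbol S')^{-1}$, and so $\boldsymbol A^{(n)}\preceq(r+1)(\boldsymbol S')^{-1}$. It follows that

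$$(r+1)\boldsymbol\Sigma^{(n)}\succeq\boldsymbol\Phi\boldsymbol S'\boldsymbol\Phi^T=\boldsymbol\Sigma^{(j)}\big(\eta\boldsymbol I+\boldsymbol\Sigma^{(j)}\big)^{-1}.$$

The $i$th largest eigenvalue of the right side is at least $1/2$. ■

*Lemma 3:* Let $0<\delta\le1$. In any sequence of consecutive retaining sweeps, at most $O(L^5\delta^{-2}\log E)$ sweeps have step greater than $\delta$. The implied constant is absolute.

*Proof:* Put $\eta=\bar\sigma/E^3$ and $H=\lceil\log(1/\eta)/\log(6/5)\rceil$. For each $i\le r$, let $j_i\ge1$ be the first index, if there is one, with $\sigma_i^{(j_i)}\ge\eta$. Discard the indices $j_i,\dots,j_i+H-1$. At most $rH$ indices are discarded in total, and the others form at most $r+1$ intervals.

Fix one of these intervals. By Lemma 2 ii), there is a number $q$ such that, throughout the interval, exactly $q$ eigenvalues are at least $\bar\sigma$ and all others are below $\eta$. Our count will not depend on the length of the interval, so we may assume that it has a last index $n$.

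For $j$ in the interval, let $\boldsymbol\Pi_j$ be the orthogonal projector onto the span of the $q$ leading eigenvectors of $\boldsymbol\Sigma^{(j)}$. Lemma 2 i) gives $\bar\sigma\boldsymbol\Pi_j\preceq E\boldsymbol\Sigma^{(n)}$. Therefore

$$\|\boldsymbol\Pi_j-\boldsymbol\Pi_n\|=\|\boldsymbol\Pi_j(\boldsymbol I-\boldsymbol\Pi_n)\|\le\sqrt{E\eta/\bar\sigma}=1/E,$$

where the first equality holds for any two orthogonal projectors of equal rank [14, Sec. 2.6]. Consequently,

$$Q^{(n)}\ge\frac{\boldsymbol t^T(\boldsymbol I-\boldsymbol\Pi_n)\boldsymbol t}{1+\eta}\ge\boldsymbol t^T(\boldsymbol I-\boldsymbol\Pi_j)\boldsymbol t-2.$$

By (7), $\|\boldsymbol v\|^2=\boldsymbol t^T\boldsymbol C^{-1}\boldsymbol\Sigma\boldsymbol C^{-1}\boldsymbol t$. For $\sigma\ge\bar\sigma$ we have $1/(1+\sigma)\le(2r+3)\sigma/(1+\sigma)^2$. Expanding $\boldsymbol t$ in the eigenvectors of $\boldsymbol\Sigma^{(j)}$ thus gives

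$$Q^{(j)}\le\boldsymbol t^T(\boldsymbol I-\boldsymbol\Pi_j)\boldsymbol t+(2r+3)\|\boldsymbol v^{(j)}\|^2.$$

Set $R_j=Q^{(j)}-Q^{(n)}$, $B=(2r+3)K^2$ and $B'=2+2KB$. The last two inequalities and (11) yield $R_j\le B'+B(R_{j-1}-R_j)$, that is,

$$R_j-B'\le\frac B{1+B}\,(R_{j-1}-B'). \tag{15}$$

Every $R_j$ is at most $E$. After $\lceil(1+B)\log E\rceil$ sweeps of the interval, if it is that long, we therefore reach an index $j$ with $R_j\le B'+1$. Lemma 2 i) also gives $D^{(j)}-D^{(n)}\le r\log E$. So $f$ decreases by at most $B'+1+r\log E$ over the rest of the interval.

By Lemma 1, the rest of the interval contains at most $108\,\delta^{-2}(B'+1+r\log E)$ sweeps with step greater than $\delta$. Since $B'=O(L^4)$, adding the counts for all intervals and the discarded indices proves the claim. ■

### C. Analysis of Sweeps With Small Steps

A retaining update replaces $\theta_l$ by $F_l(\boldsymbol\theta)=\log(\omega_l^2-\varsigma_l)$, which does not depend on $\theta_l$. By (9),

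$$F_l(\boldsymbol\theta)=\theta_l+\Lambda(v_l,m_l),\qquad\Lambda(v,m)=\log\frac{v^2-m(1-m)}{(1-m)^2}. \tag{16}$$

From $\partial\boldsymbol S/\partial\theta_k=\alpha_k\boldsymbol S\boldsymbol e_k\boldsymbol e_k^T\boldsymbol S$ we obtain

$$\frac{\partial v_l}{\partial\theta_k}=\Big(M_{lk}-\frac12I_{lk}\Big)v_k,\qquad\frac{\partial m_l}{\partial\theta_k}=M_{lk}^2-I_{lk}m_l, \tag{17}$$

where $I_{lk}$ are the entries of the identity matrix. Write $\Lambda_v$ and $\Lambda_m$ for the partial derivatives of $\Lambda$. Since $M_{lk}^2\le m_lm_k$, for $k\ne l$ we have

$$\Big|\frac{\partial F_l}{\partial\theta_k}\Big|\le\Psi:=|\Lambda_v(v_l,m_l)|\,|v_k|\sqrt{m_lm_k}+|\Lambda_m(v_l,m_l)|\,m_lm_k. \tag{18}$$

By (10), a retaining update places the pair $(v_l,\sqrt{m_l})$ in the set

$$\mathcal A_\kappa=\{(v,u):v^2+u^2=1,\ 0\le u\le\kappa^{-1/2}\}.$$

On this set, $\Lambda_v=2v/(1-m)^2$ and $\Lambda_m=1/(1-m)^2$. If the pairs of both $l$ and $k$ lie in $\mathcal A_\kappa$, then

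$$\Psi=\frac{2\sqrt{m_l(1-m_l)m_k(1-m_k)}+m_lm_k}{(1-m_l)^2}\le b(\kappa). \tag{19}$$

Indeed, the fraction is nondecreasing in $m_l$ and $m_k$ on $[0,1/2]$, and it equals $b(\kappa)$ at $m_l=m_k=1/\kappa$.

*Lemma 4:* There is an absolute constant $c_0\in(0,1)$ with the following property. Put $a=c_0\Delta r^{-3/2}$ and $\delta=a\Delta/4$. Suppose that a retaining sweep has step at most $\delta$. Then $K\le r$, and $\boldsymbol F$ has a fixed point $\boldsymbol\theta^*$ such that, after any $n\ge0$ further consecutive retaining sweeps,

$$\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le\frac a2\Big(1-\frac\Delta2\Big)^n. \tag{20}$$

*Proof:* Let $\boldsymbol\theta^\circ$ be the state after the given sweep. Let $\boldsymbol\theta^{[l]}$ be the state just after its update of $l$, so that $\|\boldsymbol\theta^{[l]}-\boldsymbol\theta^\circ\|_\infty\le\delta$. We have $\boldsymbol M^2\preceq\boldsymbol M$ and $\|\boldsymbol M-\boldsymbol I/2\|\le1/2$. Along a segment traversed with $\|\dot{\boldsymbol\theta}\|_\infty\le1$, (17) therefore gives

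$$|\dot m_l|\le2m_l,\qquad\|\dot{\boldsymbol v}\|\le\|\boldsymbol v\|/2. \tag{21}$$

Hence $m_l(\boldsymbol\theta^\circ)\le e^{2\delta}/\kappa$. Since $\kappa>1+6r/5\ge\frac{17}{15}(r+1)$, this is at most $1/(r+1)$ for small $c_0$. By (8), $K\le r$.

Let $\mathcal B$ be the cube of radius $a$ around $\boldsymbol\theta^\circ$, and let $V$ be the maximum of $\|\boldsymbol v\|$ on $\mathcal B$. Integrating (21) from $\boldsymbol\theta^{[l]}$ gives $|v_l|\le1+aV$ on $\mathcal B$. Thus $V\le\sqrt r(1+aV)$, and so $V\le2\sqrt r$. Using (21) again, we see that throughout $\mathcal B$ every pair $(v_l,\sqrt{m_l})$ is within $2a\sqrt r$ of $\mathcal A_\kappa$ in the maximum norm.

On the compact set $\mathcal A_3\supset\mathcal A_\kappa$, the numerator and denominator in (16) are at least $4/9$. So on a fixed neighborhood of $\mathcal A_3\times\mathcal A_3$, the function $\Psi$ is Lipschitz in $(v_l,\sqrt{m_l},v_k,\sqrt{m_k})$ with an absolute constant. For small $c_0$, the map $\boldsymbol F$ is therefore defined on $\mathcal B$, and (19) gives

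$$\sum_k\Big|\frac{\partial F_l}{\partial\theta_k}\Big|\le(r-1)\big(b(\kappa)+O(a\sqrt r)\big)\le1-\frac\Delta2\quad\text{on }\mathcal B.$$

Since $F_l(\boldsymbol\theta^{[l]})=\theta_l^\circ$, we have $\|\boldsymbol F(\boldsymbol\theta^\circ)-\boldsymbol\theta^\circ\|_\infty\le\delta$. So $\boldsymbol F$ maps the cube of radius $a/2$ around $\boldsymbol\theta^\circ$ into itself, and it has a fixed point $\boldsymbol\theta^*$ there.

The cube of radius $a/2$ around $\boldsymbol\theta^*$ contains $\boldsymbol\theta^\circ$ and lies in $\mathcal B$. Within it, a retaining update gives $|\theta_l^+-\theta_l^*|\le(1-\Delta/2)\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty$. The distance to $\boldsymbol\theta^*$ thus never increases, and each sweep multiplies it by at most $1-\Delta/2$. ■

### D. Convergence Above the Critical Threshold

*Theorem 1:* Let $\boldsymbol\Phi$ have $L$ nonzero columns and rank at most $r$, where $2\le r\le L$, and let $\kappa>\kappa_r$. For every $\boldsymbol t$, every positive initial $\boldsymbol\alpha$ and every choice of sweep orders,

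$$T(\epsilon)=O\Big(L^9\Delta^{-4}\log E+L\Delta^{-1}\log\frac1\epsilon\Big) \tag{22}$$

with an absolute implied constant. At most $r$ basis functions are never pruned, and their sparsity parameters converge to finite positive limits.

*Proof:* At most $L$ sweeps prune. They divide the other sweeps into at most $L+1$ sequences of consecutive retaining sweeps. Take $\delta$ from Lemma 4, so that $\delta^{-2}=O(L^3\Delta^{-4})$. By Lemma 3, each sequence has $O(L^8\Delta^{-4}\log E)$ sweeps before it either ends or reaches a sweep with step at most $\delta$. By (20), the $n$th subsequent sweep of the sequence has step at most $(1-\Delta/2)^{n-1}$. This proves (22).

The last sequence is infinite. Unless the model is empty, Lemma 4 applies to it and gives the remaining claims. ■

Because the initialization is arbitrary, the theorem can also be applied partway through a run. Once the retained columns have rank at most $r$ for some $r$ with $\kappa_r<\kappa$, the bound holds for the remainder of the run.

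## III. Lower Bounds and Worst-Case Rates

### A. A Family of Equicorrelated Problems

All of our lower bounds come from one family. Let $N=L=r$ and $c,h>0$, and set

$$\boldsymbol\Phi=(\boldsymbol I+h\boldsymbol 1\boldsymbol 1^T)^{-1/2},\qquad\boldsymbol t=\sqrt{ch}\,\boldsymbol\Phi\boldsymbol 1. \tag{23}$$

Then $\boldsymbol G=\boldsymbol I-\frac h{1+hr}\boldsymbol 1\boldsymbol 1^T$ has condition number $1+hr$, and $\|\boldsymbol t\|^2=chr/(1+hr)<c$. The coherence of $\boldsymbol\Phi$, that is, the largest absolute inner product of two distinct normalized columns, is $h/(1+h(r-1))<1/(r-1)$.

Introduce the coordinates $p_k=h/(1+\gamma_k)$, and put $W_l=1+\sum_{k\ne l}p_k$. Under (1), the $k$th entry of $\boldsymbol\Phi^{-1}\boldsymbol t$ is the sum of $w_k$, an independent noise of variance 1, and a noise of variance $h$ common to all entries. When $\alpha_l=0$, the $l$th entry carries no information about the common noise. Given the other entries, the common noise has variance $h/W_l$ and mean $\sqrt{ch}\,(1-1/W_l)$. Therefore $\omega_l=\sqrt{ch}/W_l$ and $\varsigma_l=1+h/W_l$. The component SNR and the retaining update become

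$$\rho_l=\frac c{W_l(1+W_l/h)},\qquad p_l^+=g(W_l),\qquad g(W)=\frac{W^2}{c-W}. \tag{24}$$

The function $g$ is positive, increasing and convex on $(0,c)$. It does not depend on $h$.

For a parameter $\nu>r$, choose

$$\bar p=\frac1{\nu-r},\qquad\bar W=1+(r-1)\bar p=\frac{\nu-1}{\nu-r},\qquad c=\nu\bar W. \tag{25}$$

Substitution shows that $g(\bar W)=\bar p$ and $g'(\bar W)=b(\nu)$. In terms of the deficits $d_l=\bar p-p_l$, the update reads

$$d_l^+=g(\bar W)-g\Big(\bar W-\sum_{k\ne l}d_k\Big). \tag{26}$$

If all deficits start in $(0,\bar p)$, they stay there. Suppose in addition that

$$\frac\nu{1+\bar W/h}>\kappa. \tag{27}$$

Then (24) shows that nothing is ever pruned. Condition (27) also implies $h>\bar p$, so that $\boldsymbol p=\bar p\boldsymbol 1$ corresponds to finite positive sparsity parameters. Whenever $\nu>\kappa$, it holds for all large $h$.

### B. Slow Convergence at or Below the Critical Threshold

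For $\tau=1$, the initialization of [6] evaluates (3) at $\boldsymbol\alpha=\boldsymbol 1$ and sets $\gamma_l=\hat w_l^2+S_{ll}$. The lower bound holds from this starting point.

*Theorem 2:* Let $r\ge2$. There is a constant $c_1>0$, depending only on $r$, such that the following statements hold for the initialization of [6] and every choice of sweep orders.

i) If $1\le\kappa<\kappa_r$, there is a problem with $N=L=r$, $\|\boldsymbol t\|^2<4r$ and coherence below $1/(r-1)$ on which nothing is pruned and $\boldsymbol\theta^{(n)}$ converges to a finite limit $\boldsymbol\theta^*$. For all $n\ge1$, sweep $n$ has step at least $c_1/n^2$, and

$$\|\boldsymbol\theta^{(n)}-\boldsymbol\theta^*\|_\infty\ge c_1/n.$$

If $\kappa\le r$, the condition number of $\boldsymbol G$ is at most $1+3\kappa$.

ii) If $\kappa=\kappa_r$, then for every $n_0$ there is a problem with $N=L=r$, $\|\boldsymbol t\|^2<4r$ and coherence below $1/(r-1)$ on which each sweep $n\le n_0$ is retaining and has step at least $c_1/n^2$.

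For every $\kappa\in[1,\kappa_r]$, the stopping rule therefore requires at least $\sqrt{c_1/\epsilon}$ sweeps in the worst case.

*Proof:* Use (23) and (25) with $\nu=\kappa_r$. From $\kappa_r^2=2r\kappa_r-r$ we obtain $\bar W=\kappa_r/r<2$ and $c=r\bar W^2=2\kappa_r-1<4r$. Also $1/c<g(1)<\bar p<1$.

We first arrange the initialization. Replacing $\boldsymbol\Phi$ by $\lambda\boldsymbol\Phi$ and $\boldsymbol\alpha$ by $\lambda^2\boldsymbol\alpha$ changes neither the component SNRs nor the steps. Initializing on $\lambda\boldsymbol\Phi$ corresponds to evaluating (3) at $\boldsymbol\alpha=\lambda^{-2}\boldsymbol 1$ in the unscaled problem. As $\lambda\to\infty$, the resulting $\gamma_l$ tends to $ch+1+h$. We use the dictionary $\lambda\boldsymbol\Phi$ with $\lambda$ so large that all initial $p_l$ are below $1/c$, and we continue in unscaled coordinates. The initial deficits then lie in $(\bar p-1/c,\bar p)$.

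Let $\psi(d)$ be the right side of (26) when all deficits equal $d\in[0,\bar p]$. This function is increasing, and $\psi(0)=0$. Our choice of $c$ gives

$$1+(r-1)g(W)-W=\frac{rW^2-(c+1)W+c}{c-W}=\frac{r(W-\bar W)^2}{c-W},$$

and hence

$$\psi(d)=d-\frac{r(r-1)d^2}{c-\bar W+(r-1)d}. \tag{28}$$

The function $1/\psi(d)-1/d$ is positive and continuous on $(0,\bar p]$, and it has a finite positive limit at 0. It therefore lies between two positive constants that depend only on $r$. It follows that the $n$-fold iterate satisfies $\psi^n(d)=\Theta(1/n)$, uniformly for $d\in[\bar p-1/c,\bar p]$.

Now run the recursion (26). By monotonicity, $\psi(d_{\min})\le d_l^+\le\psi(d_{\max})\le d_{\max}$ at every update. After $n$ sweeps in any order,

$$\psi^{rn}(\bar p-1/c)\le d_l\le\psi^n(\bar p)\quad\text{for all }l. \tag{29}$$

Every deficit is therefore $\Theta(1/n)$. Let $d$ be the largest deficit at the start of sweep $n$. Its coordinate falls by at least $d-\psi(d)=\Omega(1/n^2)$ during that sweep. Since $\theta_l=\log(h/p_l-1)$, we have $|\mathrm d\theta_l/\mathrm dp_l|\ge1/p_l>1$. As long as nothing is pruned, the claimed lower bounds on steps and errors follow, with a constant independent of $h$.

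For i), take $h=2\kappa/(\kappa_r-\kappa)$. Since $\bar W<2$, condition (27) holds. If $\kappa\le r$, then $\kappa_r-\kappa\ge r/\sqrt2$, and so $1+hr\le1+3\kappa$.

For ii), put $d_0=\psi^{rn_0}(\bar p-1/c)$ and take $h>4/d_0$. Throughout the first $n_0$ sweeps all deficits are at least $d_0$. Hence $W_l(1+W_l/h)<W_l+d_0\le\bar W$, and (24) gives $\rho_l>c/\bar W=\kappa_r$. ■

For fixed $\epsilon$, the bound on the stopping time involves only finitely many strict inequalities. By continuity, it also holds on an open set of problems around the one constructed. With $\kappa=1$, part i) applies to sweeps of FMLM, whose update then coincides with (4) [6, Th. 2].

### C. The Exact Convergence Factor

Suppose now that all sweeps follow one cyclic order, as in [6]. The *convergence factor* of a run is $\limsup_n\|\boldsymbol\theta^{(n)}-\boldsymbol\theta^*\|_\infty^{1/n}$, computed over the functions that are never pruned. It is taken to be 0 if there are none. For $0<b<1/(r-1)$, let $\zeta(b)\in(0,1)$ be the unique positive solution of

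$$b\,\big(\zeta^{-1}+\zeta^{-2}+\dots+\zeta^{-(r-1)}\big)=1. \tag{30}$$

This solution depends continuously on $b$.

*Theorem 3:* Let $r\ge2$ and $\kappa>\kappa_r$. The supremum of the convergence factor over all problems of rank at most $r$, all positive initializations and all cyclic orders equals $\zeta(b(\kappa))^r$.

*Proof:* By Theorem 1, applied with a smaller $r$ if $L<r$, the run converges with $K\le r$ functions retained. (The case $L=1$ is trivial.) At the limit, all pairs $(v_l,\sqrt{m_l})$ lie in $\mathcal A_\kappa$. Fix $b'$ with $b(\kappa)<b'<1/(r-1)$. By (18), (19) and continuity, $|\partial F_l/\partial\theta_k|\le b'$ near the limit.

Pad each sweep with $r-K$ dummy coordinates whose error is zero. Let $u_i$ be the absolute error, just after the $i$th single update, of the coordinate that it treats. For all large $i$,

$$u_i\le b'(u_{i-1}+\dots+u_{i-r+1}).$$

By (30), the sequence $\zeta(b')^i$ satisfies this recursion with equality. Induction gives $u_i=O(\zeta(b')^i)$. Letting $b'\downarrow b(\kappa)$ proves the upper bound.

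For the lower bound, use (23) and (25) with $\nu>\kappa$. Choose $h$ to satisfy (27), and start with deficits in $(0,\bar p)$. By convexity, (26) gives $0<d_l^+\le b(\nu)\sum_{k\ne l}d_k$. Since $(r-1)b(\nu)<1$, the deficits tend to zero.

For any $b''\in(0,b(\nu))$, we then eventually have $d_l^+\ge b''\sum_{k\ne l}d_k$. The same induction, with the inequalities reversed, bounds the deficit produced by update $i$ from below by a positive multiple of $\zeta(b'')^i$. Near the limit, the errors in $p_l$ and $\theta_l$ agree up to constant factors. So the convergence factor is at least $\zeta(b(\nu))^r$. Letting $\nu\downarrow\kappa$ completes the proof. ■

For $r=2$ the worst-case factor is $(2\kappa-1)^2/(\kappa-1)^4$. For fixed $r$, it tends to 1 as $\kappa\downarrow\kappa_r$ and is asymptotic to $(2/\kappa)^{r/(r-1)}$ as $\kappa\to\infty$.

### D. Relation to Marginal Likelihood Maximization

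Call a nonempty model with parameters $\boldsymbol\alpha$ a *fixed point* if every update (4) is retaining and leaves $\boldsymbol\alpha$ unchanged. Such a point maximizes the marginal likelihood in each retained parameter separately [6, Th. 2]. Coordinate-wise maxima have sometimes been taken to be joint local maxima [4], [9]. The next result gives the exact threshold from which this is always true of the retained parameters.

*Corollary 1:* Let $r\ge2$. If $\kappa\ge\kappa_r$, every fixed point of a problem of rank at most $r$ is a strict local maximum of the marginal likelihood over the retained sparsity parameters. If $1\le\kappa<\kappa_r$, some problem with $N=L=r$ has a fixed point that is a saddle point.

*Proof:* By (7), $\partial f/\partial\theta_l=1-m_l-v_l^2$, which vanishes at a fixed point by (10). Differentiating with (17) and comparing with the derivative of (16), we find at a fixed point

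$$\frac{\partial^2f}{\partial\theta_l\partial\theta_k}=(1-m_l)^2\Big(I_{lk}-\frac{\partial F_l}{\partial\theta_k}\Big). \tag{31}$$

If $\kappa\ge\kappa_r$, choose $\kappa'$ with $\kappa_r<\kappa'<\min_l\rho_l$. Then $m_l<1/\kappa'<1/(r+1)$, so (8) gives $K\le r$. By (18) and (19), $\sum_k|\partial F_l/\partial\theta_k|\le(r-1)b(\kappa')<1$. The symmetric matrix (31) is thus strictly diagonally dominant with a positive diagonal. Hence it is positive definite.

If $\kappa<\kappa_r$, use (23) and (25) with $\max\{\kappa,r\}<\nu<\kappa_r$ and with $h$ satisfying (27). Then $\boldsymbol p=\bar p\boldsymbol 1$ is a fixed point. All its coordinates are equal, so the change of variables from $\boldsymbol p$ to $\boldsymbol\theta$ preserves the Jacobian. Thus $\partial F_l/\partial\theta_k=b(\nu)$ for $k\ne l$. The matrix (31) has a positive diagonal, while its quadratic form at $\boldsymbol 1$ has the sign of $1-(r-1)b(\nu)<0$. ■

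### E. Numerical Values

Table I lists some critical thresholds. The 10 dB threshold used in [6] lies between $\kappa_5$ and $\kappa_6$. It therefore guarantees a dictionary-independent linear rate once at most five basis functions remain, but not when six remain. The model that [6] obtained from real data with this threshold has 31 basis functions. A dictionary-independent guarantee at that size requires about 17.9 dB.

TABLE I
CRITICAL PRUNING THRESHOLDS

| $r$ | 2 | 5 | 6 | 31 | 100 |
|---|---|---|---|---|---|
| $\kappa_r$ | 3.41 | 9.47 | 11.48 | 61.50 | 199.50 |
| $\kappa_r$ in dB | 5.33 | 9.76 | 10.60 | 17.89 | 23.00 |

## IV. Conclusion

The effect of the adjustable pruning threshold on the convergence of fast variational SBL has been analyzed for fixed noise precision and permanent pruning. For dictionaries of rank at most $r$, the number of sweeps admits a dictionary-independent bound that is logarithmic in the inverse tolerance exactly when the threshold exceeds $r+\sqrt{r(r-1)}$. Above this value, the worst-case convergence factor of cyclic updates has been determined. Below it, convergence can be as slow as $1/n$ in every update order, and saddle points can pass every component test.

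These are worst-case results, and they are consistent with the speed-up observed in experiments at lower thresholds. The dependence of (22) on $L$, $\Delta$ and $E$, and the exponent $1/2$ in the lower bound on the number of sweeps, are not claimed to be optimal. Variants that re-estimate the noise precision or readmit pruned functions are not covered by the upper bound.
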